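# Learning with More Equality Constraints than Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Requirements such as group fairness, calibration, and distribution matching translate into large numbers of statistical equality constraints. The existing theory of constrained learning estimates each constraint and then reduces the problem to unconstrained learning. We determine how many samples are actually needed. For a class of $2^d$ models and $J\ge d$ normalized equality constraints, the sample complexity of reaching excess risk and total violation $\epsilon$ is
$$\Theta\big(\sqrt{dJ}/\epsilon^{2}+d^{1/3}J^{2/3}/\epsilon^{4/3}\big).$$
A single model attains it, without convexity or constraint qualifications. Inequality constraints need $J/\epsilon^2$ samples up to logarithms, even for two models. Equalities are therefore polynomially cheaper than inequalities. For groupwise constraints, we also determine the sample complexity of learners that work through an unconstrained learning oracle. It can exceed the optimum by a factor $1/\epsilon$. When there are many constraints, a leave-one-out version of dual ascent attains it.

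## 1 Introduction

Learning systems are increasingly expected to meet requirements other than accuracy, and many of these are equalities. A classifier should have a prescribed positive rate in every group, a forecast should be unbiased at every score, and a generator should reproduce the frequency of every outcome. The number $J$ of such constraints grows with the resolution of the requirement and can exceed the size of the dataset.

Constrained learning handles requirements through Lagrangian duality, which leads to a sequence of unconstrained problems [2–5]. Barthakur and Chamon [1] extended this theory from inequalities to equalities. They bound the distance between the optimal value and the empirical dual value, under stronger regularity conditions than inequalities require.

Three basic questions remain. How many samples are needed to find a model that is nearly optimal and nearly feasible? Are equalities really harder than inequalities? Does the reduction to unconstrained learning have a statistical cost?

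This paper answers all three (Theorem 3.2). Equalities can be enforced with a number of samples sublinear in $J$, so that most constraints are never observed. Inequalities need nearly as many samples as estimating all the constraints. Learners restricted to an unconstrained oracle pay a polynomial price, which we determine up to constants for groupwise constraints. The upper bounds come from a generalization bound for a debiased empirical problem (Section 3) and a modification of dual ascent (Section 4). The proofs draw on distribution testing and jackknife estimation, as detailed in Appendix A.

## 2 Problem formulation

### 2.1 Equality-constrained learning

Let $z=(x,y)\sim\mathbb P$ and let $\mathcal H$ be a class of models. A model $f$ incurs a loss $\ell_f(z)=\ell(f(x),z)$ and a constraint vector $h_f(z)=h(f(x),z)\in\mathbb R^J$. For a randomized predictor $\pi$, such as a finite mixture of models, both are averaged over the prediction. Write
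$$L(\pi)=\mathbb E\,\ell_\pi(z),\qquad v(\pi)=\mathbb E\,h_\pi(z),\qquad V(\pi)=\|v(\pi)\|_1 .$$
We call $V$ the *total violation*. The learning problem and its dual are
$$P^\star=\inf_{f\in\mathcal H}\{L(f):v(f)=0\},\qquad D^\star=\sup_{\mu\in\mathbb R^J}\inf_{f\in\mathcal H}\big[L(f)+\langle\mu,v(f)\rangle\big]\le P^\star. \tag{P}$$
We observe $n$ independent samples, and hats denote empirical quantities. The symbols $c,C,\lesssim,\asymp$ refer to universal constants. We assume the usual measurability of suprema, and the following normalization throughout.

**Assumption 1.** For every prediction and data point, $0\le\ell\le1$ and $\|h\|_1\le1$.

In the following examples Assumption 1 holds and $V$ is the customary measure of violation.

**Fairness and conditional moments.** Suppose each point belongs to an observed group $w(z)\in[J]$. The constraints are *groupwise* if
$$h_{f,j}(z)=r_f(z)\,\mathbb I[w(z)=j],\qquad |r_f|\le1 .$$
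With $p_j=\mathbb P(w=j)$ and $a_j(\pi)=\mathbb E[r_\pi\mid w=j]$, we have $V=\sum_jp_j|a_j|$. Taking $r_f$ to be the prediction minus a target rate gives the prescribed-rate problem of [1]. Making a common rate part of the model gives demographic parity.

**Calibration.** For $f(x),y\in[0,1]$ and bins $I_1,\dots,I_J$, let $h_{f,j}=(y-f(x))\,\mathbb I[f(x)\in I_j]$. Then $V$ is the binned expected calibration error. Here the partition depends on the model.

**Distribution matching.** For $f(x),y\in[J]$, let $h_{f,j}=\frac12(\mathbb I[f(x)=j]-\mathbb I[y=j])$. Then $V$ is the total variation distance between the laws of $f(x)$ and $y$.

### 2.2 Learners and oracles

A predictor is an *$\epsilon$-solution* if $L(\pi)\le P^\star+\epsilon$ and $V(\pi)\le\epsilon$. A learner *succeeds* if, for every distribution under which (P) is feasible, it returns an $\epsilon$-solution with probability at least $1-\delta_0$. Here $\delta_0$ is a small universal constant. Learners know the losses and may return any randomized predictor.

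We study the least sample size that permits success, in the worst case over losses and classes with $|\mathcal H|\le2^d$, in three settings.

- $n_{=}(d,J,\epsilon)$ refers to (P), with $\mathcal H$ known.
- $n_{\le}(d,J,\epsilon)$ refers to the same problem with constraints $v(f)\le0$ and violation $\sum_j\max\{v_j,0\}$.
- $n_{\rm orc}(d,J,\epsilon)$ refers to (P) with groupwise constraints, when $\mathcal H$ is accessible only through $2^{c_0d}$ calls to an oracle, for a small universal $c_0>0$.

An oracle call specifies finitely many inputs $x_i$ and arbitrary cost functions $c_i$. It returns a minimizer of $\sum_ic_i(f(x_i))$ over $\mathcal H$, with ties broken arbitrarily. Minimizing an empirical Lagrangian is one such call.

**Remark 2.1.** Estimating $v(f)$ uniformly in $\ell_1$ gives the bound $O((d+J)/\epsilon^2)$ (Appendix C.5). With fewer samples than groups, the ordinary empirical dual can be infinite. This happens as soon as some group contains a single sample on which all models have the same nonzero residual.

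## 3 Generalization error

We replace the $J$ empirical constraints with one debiased constraint. It measures whether the violations seen on one half of the sample recur on the other.

Let $n=2m$. Round each $h_{f,j}(z_i)$ independently to a variable $\xi_{ij}$ that equals its sign with probability $|h_{f,j}(z_i)|$ and is zero otherwise. Put $S_j=\sum_{i\le m}\xi_{ij}$ and $S'_j=\sum_{i>m}\xi_{ij}$, and define
$$\hat T(f)=\frac1n\sum_{j=1}^J\mathbb E_\xi\big[\,|S_j+S_j'|-|S_j-S_j'|\,\big].$$
The expectation is over the rounding only. This adapts the closeness-testing statistic of Diakonikolas et al. [8]. The empirical problem is
$$\operatorname*{minimize}_{f\in\mathcal H}\ \hat L(f)\quad\text{subject to}\quad\hat T(f)\le2\tau. \tag{$\hat{\rm P}$}$$

Let $\mathcal N(\gamma)$ be the supremum over distributions $\mathbb Q$ of the $\gamma$-covering number of $\mathcal H$ in the pseudometric $\mathbb E_{\mathbb Q}[\,|\ell_f-\ell_g|+\|h_f-h_g\|_1]$.

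> **Theorem 3.1.** Let $\tau\ge C\big(\gamma+\sqrt{\log(2\mathcal N(\gamma)/\delta)/n}\big)$ for some $\gamma\ge0$, and suppose some $f\in\mathcal H$ has $V(f)\le\tau$. With probability at least $1-\delta$, problem $(\hat{\rm P})$ is feasible and each of its feasible $\tau$-minimizers $\hat f$ satisfies
> $$L(\hat f)\le\inf\{L(f):f\in\mathcal H,\ V(f)\le\tau\}+3\tau\le P^\star+3\tau .$$
> Moreover, simultaneously for all $k$ and all sets $A$ of $k$ constraints,
> $$\sum_{j\in A}|v_j(\hat f)|\le C\Big(\tau+\sqrt\tau\,(k/n)^{1/4}+\sqrt\tau\,(k/n)^{1/2}\Big). \tag{1}$$

The proof is in Appendix B. At constant confidence, a class of size $2^d$ allows $\tau\asymp\sqrt{d/n}$. Binary classes of VC dimension $d$ allow the same up to a logarithmic factor. Taking $k=1$ shows that each constraint is violated by $O(\tau)$, and taking $k=J$ bounds the total violation.

**Main result.** The next theorem shows that (1) is optimal and compares it with the other two settings.

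> **Theorem 3.2.** There are universal constants $\delta_0,\epsilon_0,c_0,C_0>0$ such that the following hold for $1\le d\le J$ and $\epsilon\le\epsilon_0$.
>
> **(a) Equalities.**
> $$n_=\asymp\frac{\sqrt{dJ}}{\epsilon^2}+\frac{d^{1/3}J^{2/3}}{\epsilon^{4/3}}.$$
>
> **(b) Inequalities.**
> $$\frac{J}{\epsilon^2\log^3(2J)}\lesssim n_\le\lesssim\frac J{\epsilon^2}.$$
>
> **(c) Equalities through an oracle.** If $d\ge C_0\log(J/\epsilon)$, then
> $$n_{\rm orc}\asymp\min\Big\{\frac J{\epsilon^2},\frac d{\epsilon^4}\Big\}+\frac{d^{1/3}J^{2/3}}{\epsilon^{4/3}},$$
> and the upper bound uses $\mathrm{poly}(J/\epsilon)$ calls.
>
> All lower bounds hold for groupwise constraints. The one in (a) holds for binary classification with prescribed rates, on instances where a Bayes classifier lies in $\mathcal H$ and is feasible.

The proof is in Appendix C. For $J\le d$, Remark 2.1 already gives the unconstrained rate $d/\epsilon^2$. The other regimes are as follows.

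| Number of constraints | Equalities | Equalities, oracle | Inequalities, up to logarithms |
|---|---|---|---|
| $d\le J\le d/\epsilon^2$ | $\sqrt{dJ}/\epsilon^2$ | $J/\epsilon^2$ | $J/\epsilon^2$ |
| $d/\epsilon^2\le J\le d/\epsilon^4$ | $\sqrt{dJ}/\epsilon^2$ | $d/\epsilon^4$ | $J/\epsilon^2$ |
| $J\ge d/\epsilon^4$ | $d^{1/3}J^{2/3}/\epsilon^{4/3}$ | $d^{1/3}J^{2/3}/\epsilon^{4/3}$ | $J/\epsilon^2$ |

The gap between (a) and (b) has a simple cause. A model that satisfies equalities has no bias in any group, so weak evidence against a candidate can be pooled across groups. A model that satisfies inequalities may have unknown slack in every group, and this slack can mask violations.

**Remark 3.1 (Cost of the reduction).** The hard instances in (c) have no duality gap, and the oracle is exact. The loss, a factor $1/\epsilon$ at $J=d/\epsilon^2$, arises because the feasible model minimizes none of the objectives that the learner submits. No choice of multipliers or per-example penalties avoids it.

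**Remark 3.2 (Infinitely many constraints).** Consider the constraints $\mathbb E[r_f\mid w]=0$ for $w\in[0,1]^q$, with conditional means that are $1$-Lipschitz in the sup norm. Apply Theorem 3.1 to the $J=\lceil1/\epsilon\rceil^q$ cubes of a grid. The mean absolute conditional violation is then at most $V+\epsilon$. The dimension enters the sample size through $\epsilon^{-2q/3}$, whereas Remark 2.1 gives $\epsilon^{-q}$.

## 4 Algorithm

We now consider groupwise constraints. Ordinary dual ascent keeps one multiplier per group and updates it with the mean residual of that group. We keep one multiplier per example and update it with the mean residual of the *other* examples in its group.

Denote this mean by $\bar r_i(f)$, and set it to zero if example $i$ is alone in its group. Define
$$\hat B(f,g)=\frac1n\sum_{i=1}^n\bar r_i(f)\,r_g(z_i).$$
This form is symmetric and bounded by one in absolute value. We extend it bilinearly to mixtures.

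**Assumption 2.** Given $\lambda\ge0$ and $\mu\in\mathbb R^n$, the oracle $\mathcal O(\lambda,\mu)$ minimizes $\lambda\hat L(f)+\frac1n\sum_i\mu_ir_f(z_i)$ over $\mathcal H$ to within $\rho\max\{\lambda,\|\mu\|_\infty\}$.

**Algorithm 1 (Leave-one-out dual ascent).** The input is $\zeta\in(0,1]$. Let $K=\lceil\zeta^{-2}\rceil$.

1. For each level $\bar L\in(\zeta\mathbb Z\cap[0,1])\cup\{1\}$, start from $\lambda_0=0$ and $\mu^{(0)}=0$. For $t=1,\dots,K$, set
$$f_t=\mathcal O(\lambda_{t-1},\mu^{(t-1)}),\qquad\mu_i^{(t)}=\mu_i^{(t-1)}+\bar r_i(f_t),$$
$$\lambda_t=\max\big\{0,\ \lambda_{t-1}+(\hat L(f_t)-\bar L)/\zeta\big\}.$$
Record the uniform mixture of $f_1,\dots,f_K$.
2. Among the recorded mixtures with $\hat B(\pi,\pi)\le14\zeta$, return one with the smallest $\hat L$.

Let $\mathfrak R_n$ be the supremum over $z_1,\dots,z_n$ of $\mathbb E\sup_\varphi|\frac1n\sum_i\sigma_i\varphi(z_i)|$. Here the $\sigma_i$ are independent signs and $\varphi$ ranges over $\{\ell_f,r_f:f\in\mathcal H\}$.

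> **Theorem 4.1.** Suppose the constraints are groupwise, $D^\star<\infty$, and Assumption 2 holds. Let $\rho+C\big(\mathfrak R_n+\sqrt{\log(2/\delta)/n}\big)\le\zeta\le1$. Algorithm 1 makes $O(\zeta^{-3})$ calls and, with probability at least $1-\delta$, returns $\hat\pi$ with
> $$L(\hat\pi)\le D^\star+8\zeta,\qquad V(\hat\pi)\le4\sqrt{\zeta\,(1+J/n)}.$$

The proof is in Appendix D. The theorem needs only a feasible mixture, and it allows arbitrarily small groups.

If the dual has a solution $\mu^\star$, then also $L(\hat\pi)\ge D^\star-\|\mu^\star\|_\infty V(\hat\pi)$. The algorithm therefore estimates the dual value studied in [1] in regimes where the ordinary empirical dual is infinite.

## 5 Conclusion

We determined the sample complexity of learning under normalized statistical equality constraints. It is sublinear in the number of constraints and polynomially smaller than for inequalities. We also determined what is lost by reducing the problem to unconstrained learning.

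The results have three limits. Violations are weighted by group mass, so a very rare group receives no individual guarantee. The oracle results concern groupwise constraints and produce mixtures. The bounds for inequalities differ by a factor $\log^3(2J)$.

## References

[1] A. Barthakur, L. F. O. Chamon. Learning with statistical equality constraints. NeurIPS, 2025.

[2] L. F. O. Chamon, A. Ribeiro. Probably approximately correct constrained learning. NeurIPS, 2020.

[3] L. F. O. Chamon, S. Paternain, M. Calvo-Fullana, A. Ribeiro. Constrained learning with non-convex losses. IEEE Trans. Inf. Theory, 2023.

[4] A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. ICML, 2018.

[5] A. Cotter et al. Optimization with non-differentiable constraints with applications to fairness, recall, churn, and other goals. JMLR, 2019.

[6] H. S. Rahimi, S. Pougkakiotis, D. Kalogerias. Constrained learning with universally learnable concept classes. arXiv:2608.08414.

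[7] I. Boero, I. Hounie, L. F. O. Chamon, A. Ribeiro. Everywhere learning: artificial intelligence with pointwise constraints. arXiv:2606.01557.

[8] I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles, E. Price. Optimal testing of discrete distributions with high probability. STOC, 2021.

[9] C. Canonne, Y. Sun. Optimal closeness testing of discrete distributions made (complex) simple. Preprint, 2022.

[10] S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. SODA, 2014.

[11] I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. FOCS, 2016.

[12] A. Juditsky, A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. Ann. Statist., 2002.

[13] G. Valiant, P. Valiant. Estimating the unseen. STOC, 2011.

[14] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist., 2019.

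[15] L. Monteiro Paes, A. T. Suresh, A. Beutel, F. Calmon, A. Beirami. Multi-group fairness evaluation via conditional value-at-risk testing. arXiv:2312.03867.

[16] J. Angrist, G. Imbens, A. Krueger. Jackknife instrumental variables estimation. J. Appl. Econometrics, 1999.

[17] J. Chao, N. Swanson, J. Hausman, W. Newey, T. Woutersen. Asymptotic distribution of JIVE in a heteroskedastic IV regression with many instruments. Econometric Theory, 2012.

[18] A. Bibaut, N. Kallus, A. Lal. Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140.

[19] P. Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363.

[20] A. Tsybakov. Optimal rates of aggregation. COLT, 2003.

[21] D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific J. Math., 1956.

[22] D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete Comput. Geom., 1987.

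[23] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[24] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Related work

**Constrained learning.** The guarantees in [1–5] rest on estimating each constraint uniformly over the class. Recent work treats universal classes [6] and pointwise constraints [7]. A pointwise violation is visible on one example, which is not true of the constraints considered here. To our knowledge, matching sublinear bounds in $J$ and the separation from inequalities are new for constrained learning.

**Distribution testing.** The exponent $2/3$ is known from closeness testing [10]. The formula in Theorem 3.2(a) is that of [8] with $\log(1/\delta)$ replaced by $d$. For finite classes, our upper bound amounts to their tester combined with rounding and a union bound. Analyzing that tester through characteristic functions is due to Canonne and Sun [9]. Sublinear fairness audits of a fixed model appear in [15].

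Testing lower bounds do not by themselves apply to learning, since a learner may repair or mix models instead of certifying one. Our lower bounds handle such learners. They use the heavy and light elements of [10, 11] and the moment matching of [12–14]. That testing positivity is nearly as hard as estimation was shown in [12].

**Jackknife estimation.** Leave-one-out group means come from instrumental variable regression with many instruments [16, 17]. Bibaut et al. [18] minimize a cross-fitted squared moment over general classes, with groups of equal size. Theorem 4.1 adds an objective, allows unknown group masses, and uses only an unconstrained oracle. Its potential argument follows Blackwell [21].

**Cost of oracle access.** Okoroafor [19] proved a polynomial gap between oracle learners and unrestricted learners for multicalibration, which is a different problem. The term $\min\{J/\epsilon^2,d/\epsilon^4\}$ corresponds to the rate of convex aggregation [20].

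## B Proof of Theorem 3.1

We use the bounded differences, symmetrization, contraction, and finite-class maximal inequalities in their standard forms [24].

### B.1 Mean of the statistic

**Lemma B.1.** Let $S,S'$ be independent sums of $m$ independent copies of $\xi\in\{0,\pm1\}$, where $\mathbb E\xi=v$ and $\mathbb E|\xi|=p$. Then $\psi=\mathbb E|S+S'|-\mathbb E|S-S'|$ satisfies
$$\frac{m^2v^2}{20(1+\sqrt{mp}+2m|v|)}\le\psi\le2m|v|.$$

*Proof.* The laws of $\xi$ and $-\xi$ can be coupled at expected distance $2|v|$. This gives the upper bound.

For integers $k$ we have $|k|=\frac1\pi\int_0^\pi\frac{1-\cos kt}{1-\cos t}\,dt$. With $\chi(t)=1-p(1-\cos t)+iv\sin t$, this yields
$$\psi=\frac2\pi\int_0^\pi\frac{(\operatorname{Im}\chi(t)^m)^2}{1-\cos t}\,dt .$$
Let $0<t\le t_0=(1+\sqrt{mp}+2m|v|)^{-1}$. Then $\operatorname{Re}\chi\in[\frac12,1]$ and $|\chi|^m\ge1-mpt^2/2\ge\frac12$. Also
$$|v|t/2\le|\arg\chi|\le2|v|t\le1/m .$$
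Since $\sin u\ge0.8u$ on $[0,1]$, we get $|\operatorname{Im}\chi^m|\ge m|v|t/5$. Using $1-\cos t\le t^2/2$ gives $\psi\ge\frac4{25\pi}m^2v^2t_0\ge m^2v^2t_0/20$. ∎

### B.2 Uniform concentration

Let $T(f)=\mathbb E\hat T(f)$.

**Lemma B.2.** With probability at least $1-\delta$, $|\hat T(f)-T(f)|\le\tau$ and $|\hat L(f)-L(f)|\le\tau$ for all $f\in\mathcal H$.

*Proof.* If two numbers $u,u'\in[-1,1]$ are rounded using the same uniform variable, the results are at expected distance $|u-u'|$. Hence replacing the vectors $h_f(z_i)$ by vectors $h_i'$ changes $\hat T$ by at most
$$\frac2n\sum_i\|h_f(z_i)-h'_i\|_1. \tag{2}$$
In particular, $\hat T(f)$ has bounded differences $4/n$. A union bound shows that both deviations are at most $C\sqrt{\log(2\mathcal N(\gamma)/\delta)/n}$ on a $\gamma$-net for $\mathbb P$, with probability at least $1-\delta/2$.

The functions $\Delta_{f,g}=|\ell_f-\ell_g|+\|h_f-h_g\|_1$ take values in $[0,3]$. They have $2\gamma$-nets of size $\mathcal N(\gamma)^2$ in every $L^1(\mathbb Q)$. By symmetrization, the maximal inequality, and bounded differences, their empirical means all exceed their expectations by at most $C\big(\gamma+\sqrt{\log(2\mathcal N(\gamma)/\delta)/n}\big)$, with probability at least $1-\delta/2$. Compare each $f$ with its nearest net point and apply (2) to both $\hat T$ and $T$. The same comparison handles $\hat L$ and $L$. ∎

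### B.3 Proof of Theorem 3.1

Work on the event of Lemma B.2. For fixed $f$, Lemma B.1 applies to coordinate $j$ with $v=v_j(f)$ and $p=\mathbb E|h_{f,j}|$. These values of $p$ sum to at most one.

The upper bound in that lemma gives $T(f)\le V(f)$. So every $f$ with $V(f)\le\tau$ is feasible for $(\hat{\rm P})$, and the risk bound follows.

Next, $T(\hat f)\le3\tau$. Let $V_A=\sum_{j\in A}|v_j(\hat f)|$. Every coordinate contributes a nonnegative amount to $T$. Two applications of Cauchy–Schwarz give
$$6m\tau\ge nT(\hat f)\ge\frac{m^2V_A^2}{20(k+\sqrt{mk}+2mV_A)} .$$
Thus $V_A^2\le120\tau\,(k/m+\sqrt{k/m}+2V_A)$, which implies (1). ∎

## C Proof of Theorem 3.2

### C.1 A reduction to indistinguishability

Each lower bound uses a random instance, given by a finite measure $M$ with total mass $|M|$. The data are drawn from $M/|M|$. Each construction defines when a predictor *misses* a group.

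**Lemma C.1.** Suppose $|M|\ge1$ and $\mathbb E|M|\le C_1$. Suppose that each group $j$ has at most four disjoint events $E_{j,e}$ concerning the instance, each of probability at least $\kappa$, such that:

1. For every predictor, there is an $e$ such that the predictor misses $j$ throughout $E_{j,e}$.
2. The conditional laws, given each $E_{j,e}$, of a Poisson process with intensity $10nM$ are within total variation $1/16$ of one common law.

Then any learner with $n$ samples has probability at least $\kappa/8$ of missing at least a $\kappa/4$ fraction of the groups while $|M|\le8C_1/\kappa$.

*Proof.* The sample can be generated by taking $n$ points of the process in random order. This fails with probability at most $(10e^{-9})^n<1/100$. So the conditional laws of the output are within $1/16+1/100$ of a common law.

By condition 1, the sets of predictors that miss $j$ throughout the respective events cover all predictors. Their probabilities under the common law therefore sum to at least one. Hence $j$ is missed with probability at least $\kappa(1-4(1/16+1/100))\ge\kappa/2$.

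The missed fraction lies in $[0,1]$ and has mean at least $\kappa/2$. So it is at least $\kappa/4$ with probability at least $\kappa/4$. Markov's inequality for $|M|$ completes the proof. ∎

Below, $\alpha=C\epsilon$ for a sufficiently large constant, and $\epsilon_0$ is small enough that $\alpha\le1/4$.

### C.2 Equalities

**Instance.** By discarding at most half of the groups, assume $J=dk$. Divide the groups into $d$ blocks of size $k$.

Inputs are $x=(j,u_0,u_1)\in[J]\times\{\pm1\}^2$. The label is $u_0$ or $u_1$ according to a fair coin. Predictions are $\pm1$, the loss is the zero-one loss, and the residual is the prediction. The constraints thus prescribe a positive rate of $1/2$ in every group. For $b\in\{0,1\}^d$, the model $f_b$ predicts $u_{b_t}$ in block $t$. Every $f_b$ is a Bayes classifier.

Put $\beta=10n/J$ and $\eta=\min\{\beta,1/2\}$. Draw $b$ and signs $s_1,\dots,s_J$ uniformly. Independently, each group is of one of two types.

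- With probability $\eta$ it is *heavy*. It has mass $1/(\eta J)$ and $(u_0,u_1)$ is uniform.
- Otherwise it is *light*. It has mass $1/J$ and, in block $t$, $(u_0,u_1)$ has law $(1+\alpha s_ju_{1-b_t})/4$.

Then $f_b$ is feasible, $|M|\ge1$, and $\mathbb E|M|\le2$.

For $j$ in block $t$, use the four events on which $j$ is light and $(s_j,b_t)$ takes a given value. Thus $\kappa=1/8$. Say that a light group is missed if its conditional excess risk or $|a_j|$ is at least $\alpha/4$.

**Condition 1.** Write the mean prediction in group $j$ as $g(u)=g_\emptyset+g_0u_0+g_1u_1+g_{01}u_0u_1$. In a light group,
$$a_j=g_\emptyset+\alpha s_j\,g_{1-b_t}.$$
The conditional excess risk is at least
$$\frac{1-\alpha}4\Big(\frac{1-g(1,1)}2+\frac{1+g(-1,-1)}2\Big)=\frac{1-\alpha}4(1-g_0-g_1).$$
If $g_0+g_1\le1/2$, this is at least $3/32\ge\alpha/4$. Otherwise $g_0$ or $g_1$ exceeds $1/4$, and some value of $(s_j,b_t)$ gives $|a_j|\ge\alpha/4$.

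**Condition 2.** Let the common law be the one in which $j$ is light and $(u_0,u_1)$ is uniform throughout block $t$, with everything else unchanged. Given the event, the groups of block $t$ are independent of each other and of the other blocks. So $1+\chi^2$ factors over these groups. Group $j$ contributes $e^{\beta\alpha^2}$.

Consider another group of the block, containing $N$ points. Let $q_N$ be the probability that it is light given $N$. Its likelihood ratio is $1+q_N(W-1)$, where $W=\mathbb E_s\prod_{i\le N}(1+\alpha s\,u^{(i)}_{1-b_t})$. Under the common law,
$$\mathbb E[(W-1)^2\mid N]=\tfrac12\big[(1+\alpha^2)^N+(1-\alpha^2)^N\big]-1 .$$
This vanishes for $N\le1$, and its mean under $\mathrm{Poi}(\beta)$ is $\cosh(\beta\alpha^2)-1$. The $\chi^2$ divergence of the group is therefore at most $(\cosh(\beta\alpha^2)-1)\sup_{N\ge2}q_N$.

If $\beta\le1/2$, heavy groups have $\mathrm{Poi}(1)$ points, so $q_N\le e\beta^{N-1}$. Hence $\sup_{N\ge2}q_N\le\min\{1,3\beta\}$ for every $\beta$. Altogether,
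$$\log(1+\chi^2)\le\beta\alpha^2+k\min\{1,3\beta\}\big(\cosh(\beta\alpha^2)-1\big).$$
If $n\le c\sqrt{dJ}/\alpha^2$, then $k\beta^2\alpha^4\le100c^2$. If $n\le c\,d^{1/3}J^{2/3}/\alpha^{4/3}$, then $k\beta^3\alpha^4\le1000c^3$. In both cases $\beta\alpha^2\le10c$, so condition 2 holds for small $c$.

**Conclusion.** The excess risk is nonnegative in every group. By Lemma C.1, $L(\pi)-P^\star+V(\pi)\ge2^{-14}\alpha>2\epsilon$ with probability at least $1/64$. This proves the lower bound in (a).

### C.3 Inequalities

**Lemma C.2.** For every integer $q\ge1$, there are probability measures $\nu_0$ on $[0,9q^2]$ and $\nu_1$ on $[-1,9q^2]$ with the same first $q$ moments. Their common mean is at most $C$, and $\nu_0(\{0\})\ge1/2$, $\nu_1(\{-1\})\ge c$.

*Proof.* Let $m=3q$ and $\theta_i=\pi i/m$ for $-m<i\le m$. Then $\sum_i(-1)^iQ(\theta_i)=0$ for every trigonometric polynomial $Q$ of degree less than $m$. Define
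$$\Phi(\theta)=\Big(\frac{\sin(q\theta/2)}{q\sin(\theta/2)}\Big)^4,\qquad x(\theta)=m^2\sin^2(\theta/2)-1 .$$
These have degrees $2q-2$ and $1$. Form the measure $\sum_i\Phi(\theta_i)\delta_{x(\theta_i)}$ once over odd $i$ and once over even $i$. The two measures have the same moments of orders $0,\dots,q$.

We have $\Phi(0)=1$ and $x(0)=-1$. For $i\ne0$, the inequality $m|\sin(\theta_i/2)|\ge|i|$ gives
$$x(\theta_i)\ge0,\qquad\Phi(\theta_i)\le81/i^4,\qquad\Phi(\theta_i)x(\theta_i)\le81/i^2 .$$
So the common mass lies in $[1,C]$ and the first moment is at most $C$. Normalize both measures and average each with $\delta_0$. The odd one gives $\nu_0$ and the even one gives $\nu_1$. ∎

**Instance.** The input is the group $j$, predictions lie in $\{0,1\}$, and $\mathcal H$ consists of the two constants. The loss is zero. Labels are pairs $(a,\sigma)\in\{0,1\}\times\{\pm1\}$. The residual is $\sigma$ if the prediction equals $a$, and zero otherwise.

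Let $q=\lceil\log_2J\rceil+3$ and draw a uniform bit $b$. Independently for all $j$, draw $X_{j,b}\sim\nu_0$ and $X_{j,1-b}\sim\nu_1$. Set
$$M(j,a,+1)=1/J,\qquad M(j,a,-1)=(1+\alpha X_{j,a})/J .$$
Then $|M|\ge1$ and $\mathbb E|M|\le C$. A predictor that outputs $a$ in group $j$ with probability $\pi_j(a)$ has
$$v_j=-\frac{\alpha}{J|M|}\sum_a\pi_j(a)X_{j,a}.$$
In particular, the constant $b$ is feasible.

For $e\in\{0,1\}$, let $E_{j,e}=\{b=e,\ X_{j,e}=0,\ X_{j,1-e}=-1\}$. These events have probability at least a universal constant. Say that $j$ is missed if $v_j\ge\alpha/(2J|M|)$. Condition 1 holds because $\pi_j(1-e)\ge1/2$ for some $e$.

**Condition 2.** Put $\beta=10n/J$. The densities of $\mathrm{Poi}(\beta(1+t))$ and $\mathrm{Poi}(\beta(1+t'))$ with respect to $\mathrm{Poi}(\beta)$ have inner product $e^{\beta tt'}$. So the mixtures of $\mathrm{Poi}(\beta(1+\alpha X))$ under $\nu_0$ and $\nu_1$ have densities at squared $L^2$ distance
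$$\sum_{l>q}\frac{(\beta\alpha^2)^l}{l!}\Big(\int x^l\,d(\nu_0-\nu_1)\Big)^2\le4\sum_{l>q}\Big(\frac{81e\,q^4\beta\alpha^2}{l}\Big)^l .$$
If $\beta\alpha^2\le c/q^3$, this is at most $4\cdot16^{-q}$, and the total variation distance is at most $4^{-q}$.

Given either event, all counts are independent. The groups other than $j$ contribute at most $2J4^{-q}\le1/32$ to the distance between the two conditional laws. Group $j$ contributes at most $(e^{\beta\alpha^2}-1)^{1/2}\le1/32$. This verifies condition 2.

**Conclusion.** By Lemma C.1, the violation is at least $c\alpha>\epsilon$ with constant probability whenever $n\le cJ/(\alpha^2q^3)$. This proves the lower bound in (b).

### C.4 Oracle learners

We first build a class $\mathcal H_0$ that hides a random model from the oracle. Let
$$D=\lfloor d/10^4\rfloor,\qquad k=\min\{\lfloor J/D\rfloor,\lfloor1/(12\alpha^2)\rfloor\},\qquad J'=Dk\asymp\min\{J,d/\epsilon^2\}.$$
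The input space is $\mathcal X=[J']\times[U]$ with $U=\lceil C(J/\epsilon^2)^2\rceil$, and the first coordinate is the group. Models are elements of $\{\pm1\}^{\mathcal X}$. Every oracle call thus maximizes a linear function $\langle\omega,f\rangle$.

For $m\in[-1,1]^{\mathcal X}$, let $Q_m$ be the product law on $\{\pm1\}^{\mathcal X}$ with mean $m$. We identify vectors in $\mathbb R^{J'}$ with functions on $\mathcal X$ that are constant on groups. We use the following consequence of Hölder's inequality:
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}. \tag{3}$$

**Lemma C.3.** If $d\ge C_0\log(J/\epsilon)$, there is a class $\mathcal H_0$ with $|\mathcal H_0|<2^d$ such that, for all $s\in\{\pm1\}^{J'}$ and $\omega\in\mathbb R^{\mathcal X}$,
$$Q_{\alpha s}\Big(\langle\omega,f\rangle>\max_{f'\in\mathcal H_0}\langle\omega,f'\rangle\Big)<e^{-D}.$$

*Proof.* *Step 1: a small family of directions.* Cubic polynomials over a binary field give a four-wise independent family of at most $(2k)^4$ sign vectors $g'\in\{\pm1\}^k$. Let $\mathcal G$ consist of all vectors $(\sigma_1g',\dots,\sigma_Dg')$ with $\sigma\in\{\pm1\}^D$. For $\mu=(\mu_1,\dots,\mu_D)\in\mathbb R^{J'}$, inequality (3) gives
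$$\max_{g\in\mathcal G}\langle\mu,g\rangle\ge\sum_t\mathbb E|\langle\mu_t,g'\rangle|\ge\sum_t\frac{\|\mu_t\|_2}{\sqrt3}\ge2\alpha\|\mu\|_1. \tag{4}$$

*Step 2: comparison of measures.* Let $A=\{f:\langle\omega,f\rangle>\theta\}$ satisfy $Q_{\alpha s}(A)\ge e^{-D}$. We show that $Q_{g/2}(A)\ge e^{-2600D}$ for some $g\in\mathcal G$.

Write the mean of $Q_{\alpha s}(\cdot\mid A)$ as $\alpha s+\Delta$, so that $\langle\omega,\alpha s+\Delta\rangle>\theta$. This conditional law has relative entropy at most $D$ with respect to the product law $Q_{\alpha s}$. Superadditivity and Pinsker's inequality give $\|\Delta\|_2^2\le2D$. Hence $I=\{x:|\Delta(x)|>1/4\}$ has at most $32D$ elements.

By (4), there is $g\in\mathcal G$ with
$$\sum_{x\notin I}\omega(x)g(x)/2\ge\sum_{x\notin I}\omega(x)\,\alpha s(x).$$
Let $m=\operatorname{sign}\omega$ on $I$, with $\operatorname{sign}0=1$, and $m=g/2+\Delta$ elsewhere. Then $\langle\omega,m\rangle>\theta$, and $|m|\le3/4$ outside $I$.

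Under $Q_m$, the variable $Y=\langle\omega,f-m\rangle$ is a sum of independent centered terms. Each has fourth moment at most ten times its squared variance, so $\mathbb EY^4\le13(\mathbb EY^2)^2$. Either $Y=0$ almost surely, or Cauchy–Schwarz and (3) give
$$\Pr(Y>0)\ge\frac{(\mathbb E|Y|)^2}{4\,\mathbb EY^2}\ge\frac1{52}.$$
In both cases $Q_m(A)\ge1/52$. Moreover,
$$\mathrm{KL}(Q_m\|Q_{g/2})\le|I|\log4+\tfrac43\|\Delta\|_2^2\le48D.$$
Data processing gives $Q_m(A)\log(1/Q_{g/2}(A))\le48D+\log2$, which proves the claim.

*Step 3: the class.* The $\varepsilon$-net theorem [22] implies the following. For any probability measure on $\mathbb R^N$ and $\eta<1/2$, some $O((N/\eta)\log(N/\eta))$ points of its support meet every halfspace of measure at least $\eta$.

Apply this to each $Q_{g/2}$ with $\eta=e^{-2600D}$, and let $\mathcal H_0$ be the union of the nets. Then $\log_2|\mathcal H_0|\le0.4d+C\log(J/\epsilon)<d$. The halfspace in the lemma contains no point of $\mathcal H_0$. By Step 2, its $Q_{\alpha s}$-measure is less than $e^{-D}$. ∎

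**Instance.** Draw $s$ uniformly and $f^\star\sim Q_{\alpha s}$. Let $\mathcal H=\mathcal H_0\cup\{f^\star\}$. The oracle breaks ties in a fixed order that favors $\mathcal H_0$.

Let $m_j$ be the average of $f^\star$ over group $j$. Inputs are uniform, and the label $y\in\{\pm1\}$ has mean $m_j$ at every input of group $j$. The loss is zero and $r_f=(f(x)-y)/2$. Then $f^\star$ is feasible, $P^\star=D^\star=0$, and $\mathbb E|m_j-\alpha s_j|\le U^{-1/2}$.

**Analysis.** Suppose $n\le cJ'/\alpha^2$. Consider an idealized run in which the labels have means $\alpha s_j$ and the oracle uses only $\mathcal H_0$. Given $s$, this run is independent of $f^\star$.

The real and idealized samples can be coupled to agree except with probability $nU^{-1/2}$. By Lemma C.3, the probability that $f^\star$ would change an answer in the idealized run is at most $2^{c_0d}e^{-D}$. Outside these two events, the runs coincide.

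Apply Lemma C.1 to the idealized run, with the events $\{s_j=\pm1\}$. Say that $j$ is missed if the mean prediction in group $j$ is at distance at least $\alpha$ from $\alpha s_j$. Condition 1 is immediate. For condition 2, the $\chi^2$ divergence from the process with unbiased labels in group $j$ is $e^{10n\alpha^2/J'}-1$, which is small. So at least one eighth of the groups are missed with probability at least $1/16$.

When this happens and the runs coincide,
$$V(\pi)\ge\frac\alpha{16}-\frac1{2J'}\sum_j|m_j-\alpha s_j| .$$
The subtracted term exceeds $\alpha/32$ with probability at most $16/(\alpha\sqrt U)$.

Take $c_0=10^{-5}$, and take $C_0$ and the constant in $U$ large. The three exceptional probabilities then sum to at most $1/32$. So $V(\pi)\ge\alpha/32>\epsilon$ with probability at least $1/32$. We conclude that
$$n_{\rm orc}\gtrsim J'/\epsilon^2\asymp\min\{J/\epsilon^2,d/\epsilon^4\}.$$

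### C.5 Proof of Theorem 3.2

Choose $\delta_0$ below the failure probabilities in C.2–C.4. Those sections prove the lower bounds. The second term in (c) follows from C.2, which applies to all learners.

The upper bound in (a) is Theorem 3.1 with $\gamma=0$, $k=J$, and $\tau\asymp\sqrt{d/n}$.

For the others, Cauchy–Schwarz gives $\mathbb E\|\hat v(f)-v(f)\|_1\le\sqrt{J/n}$. Put $\gamma=\epsilon/5$ and let $n\ge C(d+J)/\epsilon^2$. By bounded differences and a union bound, with probability at least $1-\delta_0$,
$$|\hat L-L|\le\gamma\quad\text{and}\quad\|\hat v-v\|_1\le\gamma$$
for all models, and hence for all mixtures. Minimizing $\hat L$ subject to empirical violation at most $\gamma$ proves the upper bound in (b).

The same sample size suffices with an oracle, by the usual game reduction [4]. Fix a level $\bar L$ on a $\gamma$-grid of $[0,1]$ containing $1$. Run projected gradient ascent on $(\lambda,\mu)\in[0,1]\times[-1,1]^J$ against best responses to $\lambda(\hat L-\bar L)+\langle\mu,\hat v\rangle$. The regret after $K$ rounds is $O(\sqrt{JK})$ [23]. So after $O(J/\gamma^2)$ calls, the average response minimizes
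$$\max\{\hat L-\bar L,0\}+\|\hat v\|_1$$
to within $\gamma$. Return the mixture at the lowest level where this quantity is at most $2\gamma$. That level is at most $P^\star+2\gamma$, so the mixture is an $\epsilon$-solution.

Finally, $\mathfrak R_n\lesssim\sqrt{d/n}$. Theorem 4.1 therefore gives an $\epsilon$-solution from $O(d/\epsilon^4+d^{1/3}J^{2/3}/\epsilon^{4/3})$ samples. Both methods make $\mathrm{poly}(J/\epsilon)\le2^{c_0d}$ calls. Choosing the better one proves the upper bound in (c). ∎

## D Proof of Theorem 4.1

### D.1 The leave-one-out form

Ignore groups of zero mass, and define the positive semidefinite form
$$B(f,g)=\sum_jp_j(1-e^{-np_j})\,a_j(f)a_j(g).$$
Since $u/(1-e^{-u})\le1+u$ for $u>0$, Cauchy–Schwarz gives
$$V(\pi)^2\le(1+J/n)\,B(\pi,\pi). \tag{5}$$

**Lemma D.1.** With probability at least $1-\delta$, $|\hat B-B|\le\zeta$ for all pairs of mixtures and $|\hat L-L|\le\zeta$ for all mixtures.

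*Proof.* The claim for $L$ is standard. For $B$, bilinearity reduces it to pairs of models.

For a sample with $N_j$ points in group $j$, let $U_j$ be the mean of $r_f(z)r_g(z')$ over ordered pairs of distinct points in that group. Put $G=\sum_{j:N_j\ge2}N_jU_j$. On the actual sample, $G=n\hat B(f,g)$.

Adding a point to a group of size $N\ge2$ changes its term from $NU$ to $(N-1)U+2u$ for some $|u|\le1$. For smaller groups the change is at most $2$. So adding or removing a point changes $G$ by at most $3$. By bounded differences, it suffices to show
$$\mathbb E\sup_{f,g}|G-nB|\lesssim n\mathfrak R_n+\sqrt n .$$
At a cost of $3\sqrt n$, we may replace the sample size by $N\sim\mathrm{Poi}(n)$. The counts $N_j$ are then independent and $\mathbb EG=nB$.

Let $R(m)$ be the supremum over $m$ points of $\mathbb E\sup_f|\sum_i\sigma_ir_f(z_i)|$. This function is nondecreasing and subadditive, so $R(m)\le(m+n)\mathfrak R_n$. For fixed points and weights $|b_i|\le3$, the identity $4uu'=(u+u')^2-(u-u')^2$ and contraction give
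$$\mathbb E\sup_{f,g}\Big|\sum_{i\le m}\sigma_ib_i\,r_f(z_i)r_g(z_i')\Big|\le CR(m). \tag{6}$$
Let $A_j=a_j(f)a_j(g)$. By Jensen's inequality, (6) also holds with $A_{j_i}$ in place of the products, for any groups $j_i$. Now write
$$G-\mathbb EG=\sum_{j:N_j\ge2}N_j(U_j-A_j)+\sum_j(N_j-\mathbb EN_j)A_j-\sum_j\big(\mathbb I[N_j=1]-\Pr[N_j=1]\big)A_j .$$

For the first sum, condition on the counts. Each $U_j$ is an average, over orderings, of a mean over $\lfloor N_j/2\rfloor$ disjoint pairs. By Jensen's inequality we may fix the orderings. The pairs are then independent and have weights $N_j/\lfloor N_j/2\rfloor\le3$. Symmetrization and (6) bound the expected supremum by $C\,\mathbb ER(N)$.

For the other two sums, symmetrize with independent copies $N_j'$ of the counts, with total $N'$. Given $N_j+N_j'$, the difference $N_j-N_j'$ is a sum of that many independent signs. The variables $\mathbb I[N_j=1]-\mathbb I[N_j'=1]$ are independent and symmetric, and at most $N+N'$ of them are nonzero. Both expected suprema are therefore at most $C\,\mathbb ER(N+N')\lesssim n\mathfrak R_n$. ∎

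### D.2 Proof of Theorem 4.1

**A comparator.** There is a mixture $\pi^\star$ with $L(\pi^\star)<D^\star+\zeta$ and $V(\pi^\star)<\zeta$. Otherwise, we could separate the convex set of pairs $(L(\pi),v(\pi))$ from this open region. That would give $(\lambda,\mu)\ne0$ with $\lambda\ge0$ and
$$\lambda L(f)+\langle\mu,v(f)\rangle\ge\lambda(D^\star+\zeta)+\zeta\|\mu\|_\infty\quad\text{for all }f\in\mathcal H.$$
If $\lambda>0$, this contradicts the definition of $D^\star$. If $\lambda=0$, scaling $\mu$ gives $D^\star=\infty$.

Work on the event of Lemma D.1. For every model $f$,
$$\hat B(f,\pi^\star)\le V(\pi^\star)+\zeta\le2\zeta .$$
Consider the run at a level $\bar L\in[\hat L(\pi^\star),\hat L(\pi^\star)+\zeta]$.

**The potential.** Let $F_t=f_1+\dots+f_t$ as a formal sum. The oracle objective at step $t$ is then $\lambda_{t-1}\hat L(f)+\hat B(F_{t-1},f)$. Set
$$\Psi_t=\hat B(F_t,F_t)+\zeta\lambda_t^2,\qquad\Lambda=\max\{K,\lambda_1,\dots,\lambda_K\}.$$
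The updates give
$$\Psi_t-\Psi_{t-1}\le2\big[\hat B(F_{t-1},f_t)+\lambda_{t-1}(\hat L(f_t)-\bar L)\big]+2/\zeta .$$
Comparing $f_t$ with $\pi^\star$ in Assumption 2 bounds the bracket by $2\zeta K+\zeta\Lambda$. Since $1/\zeta\le\zeta K$,
$$\Psi_t\le\zeta K(6K+2\Lambda)\quad\text{for all }t\le K .$$

Because $B$ is positive semidefinite, $\hat B(F_t,F_t)\ge-\zeta K^2$. Hence $\Lambda^2\le7K^2+2K\Lambda$, which gives $\Lambda\le4K$. The mixture $\pi=F_K/K$ therefore satisfies
$$\hat B(\pi,\pi)\le14\zeta,\qquad\hat L(\pi)\le\bar L+\zeta\lambda_K/K\le\hat L(\pi^\star)+5\zeta .$$

**The output.** This mixture passes the test in step 2. So the returned mixture satisfies
$$L(\hat\pi)\le\hat L(\pi^\star)+6\zeta\le D^\star+8\zeta,\qquad B(\hat\pi,\hat\pi)\le15\zeta .$$
Inequality (5) gives the violation bound. There are $O(1/\zeta)$ levels with $K$ calls each, which gives the stated number of calls. ∎
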